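\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Id}{{\mathbf1}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\clA}{{\mathcal A}}
\newcommand{\clE}{{\mathcal E}}
\newcommand{\clJ}{{\mathcal J}}
\newcommand{\clS}{{\mathcal S}}
\newcommand{\bfA}{{\mathbf A}}
\newcommand{\bfB}{{\mathbf B}}
\newcommand{\bfD}{{\mathbf D}}
\newcommand{\bfK}{{\mathbf K}}
\newcommand{\bfg}{{\mathbf g}}
\newcommand{\bfx}{{\mathbf x}}
\newcommand{\bfy}{{\mathbf y}}
\newcommand{\bfPi}{{\mathbf\Pi}_{\varSigma}}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rme}{{\mathrm e}}
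\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Suboptimality of Ensemble Riccati Feedback]{A Short Proof of a Suboptimality Estimate for Ensemble Riccati Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\sc MSC2020}: 49N10, 93B52, 93D09.\newline\indent
{\sc Keywords}: Ensemble feedback, Riccati equation, Suboptimality, Uncertain parameters.}

\begin{abstract}
Guth, Kunisch, and Rodrigues built a single feedback from a stabilizable finite ensemble of linear systems. For a plant whose closed-loop state is square integrable, they bounded its excess cost by a trajectory-dependent constant times the model error. A short proof is given, based on one comparison trajectory and a completion of squares, with no adjoint equation and no smallness condition. The original argument yields a sum of two terms as the constant; here one of these terms is halved. The original statement prints the maximum of the two terms instead. That form is proved here for small model error, and in general up to a factor~$3/2$. It is shown to fail if one-member ensembles are admitted.
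\end{abstract}

\maketitle

\section{Introduction}
When the matrix~$\clA_\sigma$ of a linear plant depends on an unknown parameter~$\sigma$, the optimal regulator cannot be computed. In~\cite{GKR}, Guth, Kunisch, and Rodrigues stack the systems belonging to~$N\ge2$ training parameters, solve the Riccati equation of the stacked system, and feed the resulting regulator with~$N$ copies of the plant state. Their main estimate, \cite[Thm.~3.6]{GKR}, compares the cost of this feedback with the least cost achievable when~$\sigma$ is known.

Most of the work in their proof goes into bounding the distance between the optimal pairs of the stacked system and of the plant. Two optimality systems are subtracted, the difference of the adjoint states is estimated by duality, and the remaining terms are absorbed. We show that this distance is not needed. The excess cost is nonnegative, so only one inequality between the two optimal values matters, and that inequality follows from a single admissible trajectory of the stacked system.

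The constant calls for a comment. With~$\delta$ the model error and~$C_1,C_2,C_3$ as in~\eqref{eq:constants} below, the proof in~\cite{GKR} bounds the excess cost by
\begin{equation}\label{eq:sum}
 \bigl(C_2\sqrt{C_1}+C_3\bigr)\,\delta.
\end{equation}
In its last line, and in the statement of the theorem, this is replaced by
\begin{equation}\label{eq:max}
 \max\bigl\{C_2\sqrt{C_1},\,C_3\bigr\}\,\delta.
\end{equation}
The bound~\eqref{eq:max} would follow from an ordering of the optimal values asserted in~\cite[Cor.~3.3]{GKR}, but this ordering is false in general (Section~\ref{sec:sign}). Moreover, \eqref{eq:max} fails for~$N=1$ (Section~\ref{sec:N1}), while the proof in~\cite{GKR} makes no use of~$N\ge2$. We therefore take~\eqref{eq:sum} to be the result established there.

Under the same hypotheses, Theorem~\ref{thm:main} gives the smaller bound~$(\frac12C_2\sqrt{C_1}+C_3)\delta$, which is at most~$3/2$ times~\eqref{eq:max}. We obtain~\eqref{eq:max} itself under a smallness condition which is implied by the stability condition of~\cite[Cor.~3.9]{GKR}. Whether~\eqref{eq:max} holds for~$N\ge2$ and arbitrary~$\delta$ is not decided here. All references to~\cite{GKR} concern the arXiv version; the journal version has not been compared with it.

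Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} proves the estimate and then adds a quadratic bound and a stability criterion. Section~\ref{sec:examples} contains the two examples, on which no proof depends.

\subsection{Related Literature}
The closest works are~\cite{GKR} and its finite-horizon counterpart for tracking problems~\cite{GKRtrack}, which also proceeds through adjoint states and duality. From~\cite{GKR} we take the use of the stacked optimal value as an intermediate quantity. We also take the auxiliary equation~\eqref{eq:aux}, whose solutions serve there as test functions and here as corrections of a trajectory. Lemma~\ref{lem:square} is the classical completion of squares, see~\cite{Willems}. For the closed-loop trajectory it is the computation behind~\cite[Lems.~3.5 and~3.8]{GKR}.

For a regulator designed from one nominal model, using the nominal value function as a Lyapunov function for the perturbed plant is a standard idea; see~\cite{PTS}, and~\cite{Lin,Moldenhauer} for recent work on model mismatch in nonlinear problems. A quadratic dependence of the excess cost on a small model error was shown in~\cite{MTR} for the discrete-time certainty equivalent regulator. Theorem~\ref{thm:quad} and Corollary~\ref{cor:stab} are statements of these kinds for the ensemble feedback. A different approach, which optimizes the averaged cost directly over a shared feedback, is taken in~\cite{Bettiol}.

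\section{The Extended System and the Ensemble Feedback}\label{sec:setting}
We write~$\langle\cdot,\cdot\rangle$ and~$\|\cdot\|$ for the Euclidean scalar product and norm, and~$\|\cdot\|$ also for the induced matrix norm. A subscript~$2$ indicates the scalar product or norm of~$L^2\coloneqq L^2((0,+\infty);\bbR^k)$, with~$k$ clear from the context. Functions in~$W\coloneqq\{y\in L^2\mid\dot y\in L^2\}$ tend to zero at infinity.

Let~$\clA_\sigma\in\bbR^{n\times n}$, $B\in\bbR^{n\times m}$, $x_\circ\in\bbR^n$, and~$\alpha>0$. The plant is
\begin{equation}\label{eq:plant}
 \dot y=\clA_\sigma y+Bw,\qquad y(0)=x_\circ.
\end{equation}
Let~$\varSigma=(\sigma_i)_{i=1}^N$, $N\ge1$, be the training parameters, which need not include~$\sigma$. Let~$\clE\colon\bbR^n\to\bbR^{nN}$ stack~$N$ copies of a vector, so that~$\|\clE y\|^2=N\|y\|^2$, and put
\begin{gather*}
 \bfA_\varSigma\coloneqq\diag(\clA_{\sigma_1},\dots,\clA_{\sigma_N}),\qquad
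 \bfA_\sigma\coloneqq\diag(\clA_{\sigma},\dots,\clA_{\sigma}),\qquad \bfB\coloneqq\clE B,\\
 \bfD\coloneqq\bfA_\sigma-\bfA_\varSigma,\qquad\delta\coloneqq\|\bfD\|.
\end{gather*}
The extended system is
\begin{equation}\label{eq:ext}
 \dot\bfy=\bfA_\varSigma\bfy+\bfB w,\qquad\bfy(0)=\clE x_\circ.
\end{equation}
After stacking, a solution of~\eqref{eq:plant} satisfies~\eqref{eq:ext} up to a defect:
\begin{equation}\label{eq:defect}
 \clE\dot y=\bfA_\varSigma\clE y+\bfB w+\bfD\clE y.
\end{equation}
For square integrable state-control pairs~$Y=(\bfy,w)$ and~$Y'=(\bfy',w')$, define
\[
 (Y,Y')_\clJ\coloneqq\tfrac1N\langle\bfy,\bfy'\rangle_2+\alpha\langle w,w'\rangle_2,\qquad
 |Y|\coloneqq(Y,Y)_\clJ^{1/2},\qquad\clJ(Y)\coloneqq\tfrac12|Y|^2.
\]
Thus~$\clJ(\clE y,w)=\frac12\|y\|_2^2+\frac\alpha2\|w\|_2^2$ is the usual quadratic cost of the plant. The next assumption, ensemble stabilizability, is in force throughout.

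\begin{assumption}\label{ass}
The pair~$(\bfA_\varSigma,\bfB)$ is stabilizable.
\end{assumption}

We use the following textbook facts~\cite[Thms.~9.4 and~9.5]{Zabczyk}. The Riccati equation
\begin{equation}\label{eq:ric}
 \bfA_\varSigma^\top\bfPi+\bfPi\bfA_\varSigma-\tfrac1\alpha\bfPi\bfB\bfB^\top\bfPi+\tfrac1N\Id_{nN}=0
\end{equation}
has exactly one symmetric positive definite solution~$\bfPi$, and the minimum of~$\clJ$ subject to~\eqref{eq:ext} is attained and equals~$\frac12\langle\bfPi\clE x_\circ,\clE x_\circ\rangle$. Fix~$\beta_1,\beta_2>0$ such that the eigenvalues of~$\bfPi$ lie in~$[\beta_1^2,\beta_2^2]$. With~$\bfK\coloneqq-\frac1\alpha\bfB^\top\bfPi$, the feedback of~\cite{GKR} produces the closed loop
\begin{equation}\label{eq:loop}
 \dot x_{\varSigma,\sigma}=\clA_\sigma x_{\varSigma,\sigma}+Bu_{\varSigma,\sigma},\qquad
 u_{\varSigma,\sigma}=\bfK\clE x_{\varSigma,\sigma},\qquad x_{\varSigma,\sigma}(0)=x_\circ.
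\end{equation}

Let~$\clS_\varSigma$ be the set of square integrable solutions~$(\bfy,w)$ of~\eqref{eq:ext}. Let~$\clS_\sigma$ be the set of pairs~$(\clE y,w)$ where~$(y,w)$ is a square integrable solution of~\eqref{eq:plant}. Both sets are closed and affine. We shall compare
\begin{align*}
 X&\coloneqq(\bfx,u_\varSigma),&&\text{the minimizer of $\clJ$ on $\clS_\varSigma$,}\\
 X_\sigma&\coloneqq(\clE x_\sigma,u_\sigma),&&\text{the minimizer of $\clJ$ on $\clS_\sigma$, which exists if $\clS_\sigma\ne\emptyset$,}\\
 Z&\coloneqq(\clE x_{\varSigma,\sigma},u_{\varSigma,\sigma}),&&\text{which belongs to $\clS_\sigma$ if $x_{\varSigma,\sigma}\in W$.}
\end{align*}

The constants of~\cite{GKR} involve a number~$M_s$ such that, for every~$\bfg\in L^2$, the solution of
\begin{equation}\label{eq:aux}
 \dot\bfy=\bfA_\varSigma\bfy-\bfB\bfB^\top\bfPi\bfy+\bfg,\quad\bfy(0)=0,
 \qquad\text{satisfies}\qquad\|\bfy\|_2\le M_s\|\bfg\|_2.
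\end{equation}
Such a number exists whenever~$\bfA_\varSigma-\bfB\bfB^\top\bfPi$ is stable. By~\eqref{eq:ric} this is the case for~$\alpha\ge\frac12$, and in~\cite{GKR} it is taken for granted. We assume~\eqref{eq:aux} only in statements where~$M_s$ enters. The constants are
\begin{subequations}\label{eq:constants}
\begin{align}
 C_0&\coloneqq\max\bigl\{M_s\|x_\sigma\|_2+\|p_\sigma\|_2,\;M_s\|x_\sigma\|_2\,\beta_2^2\|\bfB\|\bigr\},\\
 C_1&\coloneqq M_s\|x_\sigma\|_2\|p_\sigma\|_2+(1+\sqrt{\alpha N})^2C_0^2,\\
 C_2&\coloneqq\tfrac1{\sqrt N}\|\bfx+\clE x_\sigma\|_2+\sqrt\alpha\,\|u_\varSigma+u_\sigma\|_2,\\
 C_3&\coloneqq\beta_2^2\|\clE x_{\varSigma,\sigma}\|_2^2.
\end{align}
\end{subequations}
Here~$p_\sigma$ is the adjoint state associated with~$(x_\sigma,u_\sigma)$. It is kept only for comparison with~\cite{GKR}: the results of Section~\ref{sec:main} remain true with~$\|p_\sigma\|_2$ replaced by zero.

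\section{Suboptimality of the Feedback}\label{sec:main}

\subsection{On the Two Optimal Costs}
We remove the defect in~\eqref{eq:defect} from~$X_\sigma$ and compare the result with~$X$.

\begin{lemma}\label{lem:compare}
If~$\clS_\sigma\ne\emptyset$ and~\eqref{eq:aux} holds, then~$\clJ(X)-\clJ(X_\sigma)\le\frac12C_2\sqrt{C_1}\,\delta$.
\end{lemma}

\begin{proof}
We may assume~$X\ne0$. Let~$\bfy$ solve~\eqref{eq:aux} with~$\bfg=\bfD\clE x_\sigma$, and set~$Y\coloneqq(\bfy,-\bfB^\top\bfPi\bfy)$. Then
\[
 |Y|^2\le\bigl(\tfrac1N+\alpha\beta_2^4\|\bfB\|^2\bigr)M_s^2\,\delta^2N\|x_\sigma\|_2^2
 \le(1+\alpha N)C_0^2\,\delta^2\le C_1\delta^2.
\]
Subtracting~\eqref{eq:aux} from~\eqref{eq:defect} shows that~$X_\sigma-Y\in\clS_\varSigma$. As the element of least norm of this affine set, $X$ is orthogonal to~$X_\sigma-Y-X$. In other words, $(X,X-X_\sigma)_\clJ=-(X,Y)_\clJ$. The Cauchy--Schwarz inequality now gives
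\[
 |X|^2\bigl(|X|^2-|X_\sigma|^2\bigr)\le|X|^4-(X,X_\sigma)_\clJ^2
 =-(X,Y)_\clJ\,(X,X+X_\sigma)_\clJ\le|X|^2\,|Y|\,|X+X_\sigma|.
\]
Divide by~$2|X|^2$ and use~$|X+X_\sigma|\le C_2$.
\end{proof}

\subsection{The Cost of the Ensemble Feedback}
The second ingredient expresses the cost of any trajectory of the plant through~$\clJ(X)$.

\begin{lemma}\label{lem:square}
Every~$(\clE y,w)\in\clS_\sigma$ satisfies
\begin{equation}\label{eq:square}
 \clJ(\clE y,w)=\clJ(X)+\tfrac\alpha2\|w-\bfK\clE y\|_2^2+\langle\bfPi\clE y,\bfD\clE y\rangle_2.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:defect} and~\eqref{eq:ric}, along any solution of~\eqref{eq:plant},
\begin{equation}\label{eq:deriv}
\begin{split}
 \tfrac{\rmd}{\rmd t}\langle\bfPi\clE y,\clE y\rangle
 &=\alpha\|\bfK\clE y\|^2-\|y\|^2-2\alpha\langle\bfK\clE y,w\rangle+2\langle\bfPi\clE y,\bfD\clE y\rangle\\
 &=-\|y\|^2-\alpha\|w\|^2+\alpha\|w-\bfK\clE y\|^2+2\langle\bfPi\clE y,\bfD\clE y\rangle.
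\end{split}
\end{equation}
If~$y,w\in L^2$, then~$y\in W$. The integral of the left-hand side over~$(0,+\infty)$ is therefore $-\langle\bfPi\clE x_\circ,\clE x_\circ\rangle=-2\clJ(X)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} and~\eqref{eq:aux} hold, and let~$\sigma$ be any parameter for which the solution~$x_{\varSigma,\sigma}$ of~\eqref{eq:loop} lies in~$W$. Then, with the constants in~\eqref{eq:constants},
\[
 0\le\clJ(\clE x_{\varSigma,\sigma},u_{\varSigma,\sigma})-\clJ(\clE x_\sigma,u_\sigma)
 \le\Bigl(\tfrac12C_2\sqrt{C_1}+C_3\Bigr)\|\bfA_\sigma-\bfA_\varSigma\|.
\]
\end{theorem}

\begin{proof}
The lower bound holds because~$Z\in\clS_\sigma$. For the pair~$Z$ the middle term in~\eqref{eq:square} vanishes, so that
\begin{equation}\label{eq:ZX}
 \clJ(Z)-\clJ(X)\le C_3\,\delta.
\end{equation}
Adding the inequality of Lemma~\ref{lem:compare} gives the upper bound.
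\end{proof}

\begin{remark}
Lemma~\ref{lem:compare} is needed only to arrive at the constants of~\cite{GKR}. Applied to~$X_\sigma$, identity~\eqref{eq:square} gives~$\clJ(X)-\clJ(X_\sigma)\le\beta_2^2\|\clE x_\sigma\|_2^2\,\delta$. Hence, for~$x_{\varSigma,\sigma}\in W$ and without~\eqref{eq:aux}, Lemma~\ref{lem:square} alone yields
\[
 0\le\clJ(Z)-\clJ(X_\sigma)\le\beta_2^2\bigl(\|\clE x_\sigma\|_2^2+\|\clE x_{\varSigma,\sigma}\|_2^2\bigr)\,\delta.
\]
\end{remark}

\subsection{A Quadratic Bound and the Stabilization Property}
The proof of the main estimate is complete. We record two further consequences of the completion of squares, in terms of
\[
 \rho\coloneqq2N\beta_2^2\,\delta.
\]

\begin{theorem}\label{thm:quad}
Let Assumption~\ref{ass} hold and let~$x_{\varSigma,\sigma}\in W$. Then
\[
 0\le\clJ(Z)-\clJ(X_\sigma)\le\tfrac12\rho^2\|x_{\varSigma,\sigma}\|_2^2=\rho\,C_3\,\delta.
\]
In particular, if~$\rho\le1$, the excess cost is at most~$C_3\delta$, and hence at most~\eqref{eq:max}.
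\end{theorem}

\begin{proof}
Put~$z\coloneqq x_{\varSigma,\sigma}$, $e\coloneqq z-x_\sigma$, and~$H\coloneqq Z-X_\sigma$. The minimality of~$X_\sigma$ gives~$(X_\sigma,H)_\clJ=0$, so
\[
 2\bigl(\clJ(Z)-\clJ(X_\sigma)\bigr)=|H|^2=(Z,H)_\clJ.
\]
By~\eqref{eq:square}, $Z$ minimizes~$\clJ(\clE y,w)-\langle\bfPi\clE y,\bfD\clE y\rangle_2$ on~$\clS_\sigma$. The derivative of this functional at~$Z$ in the direction~$H$ therefore vanishes:
\[
 (Z,H)_\clJ=\langle\bfPi\clE z,\bfD\clE e\rangle_2+\langle\bfPi\clE e,\bfD\clE z\rangle_2
 \le\rho\|z\|_2\|e\|_2\le\rho\|z\|_2|H|.
\]
Thus~$|H|\le\rho\|z\|_2$, which is the assertion.
\end{proof}

\begin{corollary}\label{cor:stab}
Let Assumption~\ref{ass} hold and let~$\rho<1$. Then, with~$\lambda\coloneqq(1-\rho)/(N\beta_2^2)$,
\[
 \|x_{\varSigma,\sigma}(t)\|^2\le\Bigl(\frac{\beta_2}{\beta_1}\Bigr)^2\rme^{-\lambda t}\|x_\circ\|^2\quad\text{for }t\ge0,
 \qquad\text{and}\qquad\clJ(Z)\le\frac{\clJ(X_\sigma)}{1-\rho^2}.
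\]
\end{corollary}

\begin{proof}
Put~$z\coloneqq x_{\varSigma,\sigma}$ and~$V\coloneqq\langle\bfPi\clE z,\clE z\rangle$, so that~$N\beta_1^2\|z\|^2\le V\le N\beta_2^2\|z\|^2$. From~\eqref{eq:deriv} with~$w=\bfK\clE z$ we get~$\dot V\le-(1-\rho)\|z\|^2\le-\lambda V$. This proves the decay estimate, and so~$z\in W$. Theorem~\ref{thm:quad} and~$\frac12\|z\|_2^2\le\clJ(Z)$ give the cost estimate.
\end{proof}

In this notation, the stability condition of~\cite[Cor.~3.9]{GKR} reads~$\rho<\beta_1/\beta_2$. Since~$\beta_1\le\beta_2$, it implies~$\rho<1$.

\section{Examples: The Sum and the Maximum}\label{sec:examples}
The following examples explain why we distinguish between~\eqref{eq:sum} and~\eqref{eq:max}.

\subsection{The Order of the Optimal Costs}\label{sec:sign}
If~$\clJ(X)\le\clJ(X_\sigma)$, as asserted in~\cite[Cor.~3.3]{GKR}, then~\eqref{eq:ZX} gives the bound~\eqref{eq:max} at once. However, $X$ and~$X_\sigma$ minimize~$\clJ$ over different sets. Take~$n=m=1$, $B=0$, $\clA_s=-s$, $\varSigma=(1,2)$, $\sigma=2$, and~$x_\circ=1$. Assumption~\ref{ass} holds, and
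\[
 \clJ(X)=\frac14\int_0^{+\infty}\bigl(\rme^{-2t}+\rme^{-4t}\bigr)\,\rmd t=\frac3{16}>\frac18=\clJ(X_\sigma).
\]

\subsection{An Ensemble with One Member}\label{sec:N1}
Let~$N=1$, $\alpha=1$, $0<\varepsilon\le1$, and
\[
 \clA_{\sigma_1}=\begin{bmatrix}74.5&-50&0\\50&-0.5&0\\0&0&48.5+\varepsilon\end{bmatrix},\qquad
 \clA_{\sigma}=\begin{bmatrix}25&-50&0\\50&-50&0\\0&0&98+\varepsilon\end{bmatrix},\qquad
 x_\circ=\begin{bmatrix}1\\0\\\varepsilon^{1/4}\end{bmatrix},
\]
with~$B=\diag(\sqrt{150},0,\sqrt{98+2\varepsilon})$. Then~$\delta=49.5$ and~$\bfD=\delta\diag(-1,-1,1)$. Since $\clA_{\sigma_1}+\clA_{\sigma_1}^\top=BB^\top-\Id_3$, the symmetric part of~$\clA_{\sigma_1}-BB^\top$ is at most~$-\frac12\Id_3$. So Assumption~\ref{ass} holds, and~\eqref{eq:aux} holds with~$M_s=2$. The same identity shows that~$\bfPi=\Id_3$, and we take~$\beta_2=1$.

The problem splits into a planar and a scalar part. For a stable matrix~$L\in\bbR^{2\times2}$, the Lyapunov equation gives
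\[
 \int_0^{+\infty}\Bigl\|\rme^{Lt}\begin{bmatrix}1\\0\end{bmatrix}\Bigr\|^2\rmd t
 =\frac{\det L+L_{21}^2+L_{22}^2}{2\,|\tr L|\det L}.
\]
The planar blocks of~$\clA_\sigma$ and of the closed-loop matrix~$\clA_\sigma-BB^\top$ are both stable, and this integral equals~$\frac1{10}$ and~$\frac{11}{2450}$, respectively. The scalar closed-loop block is~$-\varepsilon$. Hence~$C_3=\frac{11}{2450}+\frac1{2\sqrt\varepsilon}$, and~\eqref{eq:square} yields
\[
 \clJ(Z)=\frac{1+\sqrt\varepsilon}2+C_3\delta-2\delta\,\frac{11}{2450}.
\]
The Riccati matrix~$\Pi_\sigma$ of the plant has a planar block independent of~$\varepsilon$. Its scalar block is $(a+\sqrt{a^2+b^2})/b^2\le3$, where~$a=98+\varepsilon$ and~$b^2=98+2\varepsilon$. Leaving the planar part uncontrolled, we find~$\clJ(X_\sigma)\le\frac1{20}+\frac32\sqrt\varepsilon$. Therefore
\[
 \clJ(Z)-\clJ(X_\sigma)\ge C_3\delta+\frac{27}{4900}-\sqrt\varepsilon.
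\]
As~$\varepsilon\to0$, the norms of~$X$, $X_\sigma$, $p_\sigma=\Pi_\sigma x_\sigma$, and~$B$ stay bounded. So does~$C_2\sqrt{C_1}$, whereas~$C_3\to+\infty$. For small~$\varepsilon$, the quantity~\eqref{eq:max} thus equals~$C_3\delta$ and is smaller than the excess cost.

This example lies outside the range~$N\ge2$ of~\cite{GKR}. It shows that a proof of~\eqref{eq:max} for all model errors would have to use that restriction.

\section{Conclusions}
One corrected trajectory and one completion of squares bound the excess cost of the ensemble feedback under the hypotheses of~\cite[Thm.~3.6]{GKR}, with a constant that improves on the one derived there. The same completion of squares gives a quadratic bound, the printed constant~\eqref{eq:max} for~$\rho\le1$, and exponential stability for~$\rho<1$. For~$N\ge2$ and~$\rho>1$, the printed constant is obtained only up to the factor~$3/2$.

\begin{thebibliography}{9}

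\bibitem{Bettiol}
P.~Bettiol, D.~Inoue, M.~G\'omez-Aedo, D.~Kalise, and R.~B. Vinter.
Averaged-cost control with shared feedback under model uncertainty.
arXiv:2611.19019, 2026.

\bibitem{GKR}
P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues.
Ensemble feedback stabilization of linear systems.
arXiv:2306.01079, 2023. Journal version: \emph{Appl. Math. Optim.}, 92(1):21, 2025.

\bibitem{GKRtrack}
P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues.
Tracking optimal feedback control under uncertain parameters.
\emph{Phys. D}, 467:134245, 2024. arXiv:2402.00526.

\bibitem{Lin}
Y.~Lin, Z.~Duan, T.~Li, N.~Bai, and Z.~Sun.
Characterizing robustness in nonlinear optimal control: From stability to optimality.
arXiv:2607.07570, 2026.

\bibitem{MTR}
H.~Mania, S.~Tu, and B.~Recht.
Certainty equivalence is efficient for linear quadratic control.
arXiv:1902.07826, 2019.

\bibitem{Moldenhauer}
R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto.
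Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality.
arXiv:2604.08521, 2026.

\bibitem{PTS}
R.~V. Patel, M.~Toda, and B.~Sridhar.
Robustness of linear quadratic state feedback designs in the presence of system uncertainty.
\emph{IEEE Trans. Automat. Control}, 22(6):945--949, 1977.

\bibitem{Willems}
J.~C. Willems.
Least squares stationary optimal control and the algebraic Riccati equation.
\emph{IEEE Trans. Automat. Control}, 16(6):621--634, 1971.

\bibitem{Zabczyk}
J.~Zabczyk.
\emph{Mathematical Control Theory: An Introduction}.
Birkh\"auser, second edition, 2020.

\end{thebibliography}

\end{document}
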